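\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\muK}{\mu_{\mathrm{const},K}}

\begin{document}

\title{When can two-dimensional Fourier compressed\\
sensing attain the per-channel coherence bound?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When only $K$ Fourier samples can be read from each channel, the mutual coherence of the sensing matrix obeys a lower bound due to Myers. The patterns he gives to attain it require a square grid of prime size. In this paper, we prove that primality is necessary for small budgets. On an $N\times N$ grid with $K\le\sqrt N$, the bound is attained if and only if $K=1$, $N$ is an odd prime, and the pattern is a parabola. This settles a long-standing question in finite geometry: planar functions on cyclic groups exist only in prime order. We also decide attainability for every budget on square grids whose side is a power of two, reduce it to cyclic difference sets when the side is prime, and treat two families of rectangular grids. Finally, we construct patterns that approach the bound for small budgets at which no pattern attains it.
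\end{abstract}

\section{Introduction}
Radar and imaging front ends often read a fixed number of Fourier samples from each channel. Compressed sensing (CS) with such hardware uses a $P\times Q$ subsampling pattern with $K$ samples in every row. Patterns of low mutual coherence are preferred, because they give better guarantees for sparse recovery \cite{benhaim}. Myers \cite{myers} derived a lower bound on this coherence, and attained it when $P=Q$ is an odd prime and a cyclic $(Q,K,\lambda)$ difference set exists. His design combines the difference set method of \cite{xia} with the quadratic shifts used in \cite{kumari} for $K=1$. A designer therefore needs to know whether these conditions belong to the design or to the problem itself.

\par For $K=1$, this question contains two classical problems. On an $N\times N$ grid, a pattern attains the bound exactly when it is the graph of a \emph{planar function} $f:\Z_N\to\Z_N$, meaning that $x\mapsto f(x+h)-f(x)$ is a bijection for every $h\ne0$. Such functions were introduced in 1968 to construct projective planes \cite{dembowski}, and on $\Z_N$ they have been conjectured to exist only for prime $N$. It is known that $N$ must be odd and squarefree; see \cite{kumar,pott}. The orders $3p$, $pq$ and $3pq$, for primes $p$ and $q$, were studied in \cite{hiramine92}, \cite{ma} and \cite{leung}. To our knowledge, the general case has remained open. When $Q$ is prime and $P$ is arbitrary, the patterns attaining the bound are the perfect $Q$-ary sequences of period $P$. Some families of periods were excluded in \cite{mang}. The case $Q=2$ is the circulant Hadamard conjecture, recently proved in \cite{hadamard}.

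\par This paper proves the conjecture on planar functions and, with it, a converse to the construction in \cite{myers}. We make the following contributions.
\begin{itemize}
\item We show that the conditions in \cite{myers} are necessary on every $N\times N$ grid when $K\le\sqrt N$. They are necessary for all $K$ when $N$ is a prime, a power of two, or an even power of a prime. Where they fail, we give a strictly larger coherence bound.
\item We classify the rectangular grids that attain the bound for $K=1$ when $3\mid Q$ and $27\nmid P$, and when $5\mid Q$ and $25\nmid P$.
\item We construct patterns on prime square grids whose coherence is $1+o(1)$ times the bound, when $K\to\infty$ and $N\ge K^24^{K+1}$. No difference set exists in this range.
\end{itemize}
The closest work in method is \cite{hadamard}. From it we take the local comparison of Fourier coefficients in Lemma~\ref{lem:compare}, and the idea of forming an alternating product of these coefficients that must be a root of unity. The contradiction in \cite{hadamard} arises at the prime $2$ from entries equal to $\pm1$. On square grids, we instead use the column sums, which are unrestricted integers, and obtain the contradiction from the sign of a Gauss sum. All steps adapted from \cite{hadamard} are proved here in full.

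\section{Flat patterns under a readout budget}
Let $P,Q\ge2$ and $1\le K<Q$. A \emph{feasible pattern} is a matrix $\mathbf B\in\{0,1\}^{P\times Q}$ with $K$ ones in each row. We index rows and columns from zero and define
\begin{equation}
F(t,u)=\sum_{x=0}^{P-1}\sum_{y=0}^{Q-1}B(x,y)\,t^xu^y .
\end{equation}
Write $\zeta_r=e^{2\pi\mathrm i/r}$, and let $\U_r$ be the set of $r$th roots of unity. The entries of the point spread function (PSF) are $F(z,\omega)/(PK)$ for $(z,\omega)\in\U_P\times\U_Q$. Feasibility gives $F(z,1)=0$ for $z\ne1$. The mutual coherence is therefore
\begin{equation}
\mu=\frac1{PK}\max_{z\in\U_P,\ \omega\in\U_Q\setminus\{1\}}|F(z,\omega)|.
\end{equation}
By Parseval's theorem, the mean of $|F|^2$ over these $P(Q-1)$ pairs is
\begin{equation}\label{eq:n}
n=\frac{PK(Q-K)}{Q-1}.
\end{equation}
This gives the bound $\mu\ge\muK=\sqrt n/(PK)$ of \cite{myers}. We call $\mathbf B$ \emph{flat} if it attains the bound, that is, if
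\begin{equation}\label{eq:flat}
|F(z,\omega)|^2=n\quad\text{for all }z\in\U_P,\ \omega\in\U_Q\setminus\{1\}.
\end{equation}
In that case $n$ is a rational algebraic integer, so $n\in\Z$. Exchanging zeros and ones preserves flatness and replaces $K$ by $Q-K$.

\begin{lemma}[Gap above the bound]\label{lem:gap}
A feasible pattern that is not flat has $\mu\ge\sqrt{\lfloor n\rfloor+1}/(PK)$.
\end{lemma}
\begin{IEEEproof}
Put $c=\lfloor n\rfloor+1$, and suppose that all $P(Q-1)$ numbers $c-|F(z,\omega)|^2$ are positive. They are algebraic integers permuted by the Galois group, so their product is an integer and is at least $1$. Their mean is $c-n\le1$. Equality must then hold in the inequality between the arithmetic and geometric means, so the pattern is flat.
\end{IEEEproof}

\par We use valuations $v$ on the algebraic numbers. A valuation \emph{above} the prime $p$ is normalized by $v(p)=1$, and $\alpha\equiv\beta$ at $v$ means $v(\alpha-\beta)>0$. Let $\Phi_r$ be the $r$th cyclotomic polynomial, of degree $\varphi(r)$. The following facts are standard \cite{washington}; in the first three, $v$ is above $p$.
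\begin{itemize}
\item[(F1)] If $z$ has order $p^i>1$, then $v(z-1)=1/\varphi(p^i)$. A root of unity is $\equiv1$ only if its order is a power of $p$.
\item[(F2)] If $p\nmid r$, then $v$ is integer-valued on the nonzero elements of $\QQ(\zeta_r)$. Let $W$ be its valuation ring there. Its valuation ring in $\QQ(\zeta_{rp^k})$ is $W[\zeta_{p^k}]\cong W[t]/(\Phi_{p^k})$, with uniformizer $\zeta_{p^k}-1$.
\item[(F3)] For $\alpha\in\QQ(\zeta_{p^k})$ and any automorphism $\sigma$ of this field, $v(\sigma\alpha)=v(\alpha)$. If $v(\alpha)\ge0$, then $\sigma\alpha\equiv\alpha$.
\item[(F4)] (Kronecker) If $\eta$ lies in a cyclotomic field, $|\eta|=1$, and $v(\eta)=0$ for every valuation above every prime, then $\eta$ is a root of unity.
\end{itemize}
For an odd prime $p$, let $\chi$ be the Legendre symbol and let $\tau_p=\sum_x\zeta_p^{x^2}$ be the Gauss sum. Then $\tau_p^2=\pm p$, and for $c\ne0$ in $\Z_p$ \cite[Ch.~5]{lidl},
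\begin{equation}\label{eq:gauss}
\sum_{x\in\Z_p}\zeta_p^{cx^2+ax}=\chi(c)\,\tau_p\,\zeta_p^{-a^2/(4c)} .
\end{equation}
In particular, the automorphism $\zeta_p\mapsto\zeta_p^c$ multiplies $\tau_p$ by $\chi(c)$.

\section{Attainability of the coherence bound\\ on square grids}
We count sets of size $1$ and $N-1$ as cyclic difference sets in $\Z_N$. Our main result is the following.

\begin{theorem}[Square grids]\label{thm:square}
Let $P=Q=N$, and suppose that at least one of these conditions holds:
\begin{itemize}
\item[(a)] $\min\{K,N-K\}\le\sqrt N$;
\item[(b)] $N$ is a prime, a power of two, or an even power of a prime.
\end{itemize}
Then a flat pattern exists if and only if $N$ is an odd prime and a cyclic $(N,K,\lambda)$ difference set exists. When no flat pattern exists, every feasible pattern satisfies
\begin{equation}\label{eq:newbound}
\mu\ \ge\ \frac{\sqrt{\lfloor n\rfloor+1}}{NK}\ >\ \muK .
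\end{equation}
\end{theorem}

\par The obstruction is visible in a single row of the PSF. We only use the polynomial $E(u)=F(1,u)$, whose coefficients are the column sums of $\mathbf B$. The first lemma restricts the prime powers that divide $N$. It is a form of the classical divisibility argument of Turyn \cite{turyn}; see also \cite{pott}.

\begin{lemma}\label{lem:growth}
Let $p$ be prime and $e\ge1$. Suppose that $E\in\Z[u]$, that $p^e\mid E(1)$, and that $|E(\omega)|^2$ equals a fixed positive integer $n$ for all $\omega\in\U_{p^e}\setminus\{1\}$. Then, for $v$ above $p$,
\begin{equation}\label{eq:growth}
v(n)\ge 2e-2+\frac2{p-1}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
After subtracting a multiple of $1+u+\dots+u^{p^e-1}$, we have $E(1)=0$. By (F3), $E$ has the same valuation $w=v(n)/2$ at every point of $\U_{p^e}\setminus\{1\}$. We show by induction on $e$ that these two properties of an integer polynomial imply $w\ge e-1+1/(p-1)$.

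For $e=1$, this follows from $(u-1)\mid E$ and (F1). For $e\ge2$, let $d\ge1$ be the multiplicity of the root $1$ of $E$ modulo $p$, with $d=\infty$ if $p\mid E$. If $d<\varphi(p^e)$, then (F1) gives
\[
v(E(\zeta_{p^e}))=\frac d{\varphi(p^e)}<\min\Big\{1,\frac d{p-1}\Big\}\le v(E(\zeta_p)),
\]
which is a contradiction. Hence $d\ge\varphi(p^e)$. Modulo $p$, the polynomial $\Phi_{p^e}$ equals $(u-1)^{\varphi(p^e)}$. We can therefore write $E=\Phi_{p^e}C+pD$ with $C,D\in\Z[u]$. On $\U_{p^{e-1}}$ we have $\Phi_{p^e}=p$, so $E=p(C+D)$ there. The induction hypothesis applies to $C+D$, with $e-1$ and $w-1$ in place of $e$ and $w$.
\end{IEEEproof}

\par The second lemma compares two values of a flat spectrum whose frequencies differ by a $p$th root of unity. Only the case $k=1$ is needed for square grids.

\begin{lemma}[Local comparison, after \cite{hadamard}]\label{lem:compare}
Let $v$ be above $p$, let $p\nmid r$, and let $n$ be a positive integer with $v(n)=k\ge1$. Suppose that $A\in\Z[\zeta_r][t]$ satisfies $|A(z)|^2=n$ for all $z\in\U_{p^k}$. Then $A(z)/A(1)\equiv1$ at $v$ for all $z\in\U_p$.
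\end{lemma}
\begin{IEEEproof}
Let $W$ be as in (F2). We prove the conclusion for any $A,A'\in W[t]$ whose product on $\U_{p^k}$ is a constant of valuation $k$. This suffices, because we can take $A'(t)=\bar A(t^{p^k-1})$, where the bar conjugates the coefficients. Since $A(z)/A(1)=A'(1)/A'(z)$, we may interchange $A$ and $A'$.

Let $k=1$. The valuations of $A(1)$ and $A'(1)$ are nonnegative integers with sum $1$, so we may assume $v(A(1))=0$. By (F1), $A(z)\equiv A(1)$, and the claim follows.

Let $k\ge2$. We may assume $v(A(\zeta_{p^k}))\ge1$. By (F2), $A=\Phi_{p^k}C+pD$ with $C,D\in W[t]$. Thus $A=p(C+D)$ on $\U_{p^{k-1}}$, and we apply induction to the pair $C+D$, $A'$.
\end{IEEEproof}

\par We now combine these comparisons over all prime factors of $N$.

\begin{proposition}\label{prop:key}
Let $N\ge2$. Suppose that $E\in\Z[u]$, that $N\mid E(1)$, and that $|E(\omega)|^2=N$ for all $\omega\in\U_N\setminus\{1\}$. Then $N$ is an odd prime.
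\end{proposition}
\begin{IEEEproof}
If $p^e$ exactly divides $N$, Lemma~\ref{lem:growth} gives $e\le2-2/(p-1)$. Hence $N$ is odd and squarefree. Suppose that $N=\ell m$ with $\ell$ prime and $m>1$. For a squarefree integer $d$, define
\begin{equation}\label{eq:omega}
\omega_d=\prod_{p\mid d}\zeta_p,\qquad \epsilon(d)=\prod_{p\mid d}(-1),
\end{equation}
where the products are over primes. Note that $\omega_d$ has order $d$. Fix a quadratic nonresidue $c$ modulo $\ell$, and put
\begin{equation}\label{eq:eta}
\eta=\prod_{d\mid m}\left(\frac{E(\zeta_\ell^{\,c}\,\omega_d)}{E(\zeta_\ell\,\omega_d)}\right)^{\epsilon(d)} .
\end{equation}
No argument of $E$ in \eqref{eq:eta} equals $1$, so $|\eta|=1$. We evaluate $\eta$ at each valuation.

\emph{Above a prime not dividing $N$.} Each value of $E$ in \eqref{eq:eta} is an algebraic integer that divides $N$. Hence $v(\eta)=0$.

\emph{Above a prime $p\mid m$.} Fix $d\mid m/p$ and $\xi\in\{\zeta_\ell,\zeta_\ell^c\}$. The polynomial $A(t)=E(\xi\omega_dt)$ has coefficients in $\Z[\zeta_{N/p}]$. It has squared modulus $N$ on all of $\U_p$, because the order of $\xi\omega_dt$ is divisible by $\ell$. Lemma~\ref{lem:compare} gives $E(\xi\omega_{dp})/E(\xi\omega_d)\equiv1$. Pairing $d$ with $dp$ in \eqref{eq:eta}, we obtain
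\begin{equation}\label{eq:plus}
\eta\equiv1\quad\text{at every valuation above }p.
\end{equation}

\emph{Above $\ell$.} For $d>1$, the polynomial $A(t)=E(\omega_dt)$ has coefficients in $\Z[\zeta_m]$ and squared modulus $N$ on all of $\U_\ell$. By Lemma~\ref{lem:compare}, the factor of \eqref{eq:eta} indexed by $d$ is $\equiv1$. For $d=1$, (F3) gives $v(E(\zeta_\ell))=1/2$. So $E(\zeta_\ell)=\tau_\ell\alpha$ with $\alpha\in\QQ(\zeta_\ell)$ and $v(\alpha)=0$. The automorphism $\sigma:\zeta_\ell\mapsto\zeta_\ell^c$ changes the sign of $\tau_\ell$. Therefore $E(\zeta_\ell^c)/E(\zeta_\ell)=-\sigma\alpha/\alpha$, and (F3) gives
\begin{equation}\label{eq:minus}
\eta\equiv-1\quad\text{at every valuation above }\ell.
\end{equation}

In all three cases $v(\eta)=0$, so $\eta$ is a root of unity by (F4). Since $m>1$, there is a prime $p\mid m$. By \eqref{eq:plus} and (F1), the order of $\eta$ is a power of $p$, and is thus odd. Raising \eqref{eq:minus} to this order gives $1\equiv-1$ above $\ell$. This is impossible because $\ell$ is odd.
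\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:square}]
Sufficiency is the construction of \cite{myers}. For a difference set $\mathcal S$, sample the columns $x^2+\mathcal S$ in row $x$. Then $F(z,\omega)$ is the product of $\sum_{y\in\mathcal S}\omega^y$ and a Gauss sum, and both have constant modulus for $\omega\ne1$. The bound \eqref{eq:newbound} is Lemma~\ref{lem:gap}.

For necessity, let $\mathbf B$ be flat and put $E(u)=F(1,u)$, so that $E(1)=NK$. We have $n=Nh$ with $h=K(N-K)/(N-1)$. As $n$ is an integer and $\gcd(N,N-1)=1$, the number $h$ is an integer. Equivalently, $N-1$ divides $K(K-1)$.

Under (a), we may assume $K\le\sqrt N$. If $K\ge2$, then $0<K(K-1)<N-1$, which violates this divisibility. So $K=1$ and $n=N$, and Proposition~\ref{prop:key} shows that $N$ is an odd prime.

Under (b), write $N=p^e$ and let $v$ be above $p$. Then $v(h)=2v(K)$ is even, and $v(h)\le e-1$ because $h\le K<N$. Lemma~\ref{lem:growth} gives $v(h)\ge e-2+2/(p-1)$. These inequalities force $p$ to be odd and $v(h)=e-1$. Hence $e$ is odd, and (b) leaves only $N=p$.

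It remains to find the difference set. By (F3), $\alpha=E(\zeta_p)/\tau_p$ is an algebraic integer, and $|\alpha|^2=h$. Write $\alpha=C(\zeta_p)$ with $C(u)=\sum_{j=0}^{p-1}c_ju^j\in\Z[u]$. Modulo $p$, we have $C(1)^2=h=K^2$. After changing the sign of $\alpha$ if needed, and adding the same integer to every $c_j$, we have $C(1)=K$. By Galois conjugation, $|C(\omega)|^2=h$ on $\U_p\setminus\{1\}$. Parseval's theorem now gives
\[
p\sum_jc_j^2=K^2+(p-1)h=pK .
\]
Thus $\sum_jc_j(c_j-1)=0$, and every $c_j$ is $0$ or $1$. The support of $(c_j)$ has $K$ elements and a spectrum of constant modulus away from frequency zero. It is therefore a cyclic difference set.
\end{IEEEproof}

\begin{corollary}[Planar functions]\label{cor:planar}
Let $\Gamma$ be any group of order $N\ge2$. Suppose that $f:\Gamma\to\Z_N$ is such that $x\mapsto f(gx)-f(x)$ is a bijection for every $g\ne1$. Then $N$ is an odd prime, and $f$ is a quadratic polynomial on $\Gamma\cong\Z_N$. Consequently, the flat patterns with $P=Q=N$ and $K\le\sqrt N$ are exactly the parabolas $y=c_2x^2+c_1x+c_0$, with $c_2\ne0$ and $N$ an odd prime.
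\end{corollary}
\begin{IEEEproof}
Put $E(u)=\sum_xu^{f(x)}$. Then $E(1)=N$, and for $\omega\in\U_N\setminus\{1\}$,
\[
|E(\omega)|^2=\sum_{g}\sum_x\omega^{f(gx)-f(x)}=N .
\]
Proposition~\ref{prop:key} shows that $N$ is an odd prime. Every planar function on a field of odd prime order is quadratic \cite{gluck,hiramine89,ronyai}. For the last statement, Theorem~\ref{thm:square} and its proof give $K=1$, so the pattern is the graph of a function $f$. Condition \eqref{eq:flat} says that each sequence $\omega^{f(x)}$ with $\omega\ne1$ has zero periodic autocorrelation at all nonzero lags. This holds exactly when $f$ is planar.
\end{IEEEproof}

\section{Attainability of the coherence bound\\ on rectangular grids}
When $P\ne Q$, the integer $P$ may have prime factors that do not divide $Q$. The column sums do not allow a comparison at these primes. We therefore take the alternating product along the channel axis.

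\begin{theorem}[Rectangular grids]\label{thm:rect}
Let $K=1$. If $3\mid Q$ and $27\nmid P$, a flat pattern exists if and only if $(P,Q)$ is $(3,3)$ or $(9,3)$. If $5\mid Q$ and $25\nmid P$, a flat pattern exists if and only if $(P,Q)=(5,5)$.
\end{theorem}
\begin{IEEEproof}
Parabolas give $(3,3)$ and $(5,5)$. The Frank sequence $f(x_0+3x_1)=x_0x_1$, with $0\le x_0,x_1\le2$, gives $(9,3)$ \cite{frank}.

Conversely, let the graph of $f:\Z_P\to\Z_Q$ be flat. Each sequence $\omega^{f(x)}$ with $\omega\in\U_Q\setminus\{1\}$ has zero autocorrelation at all nonzero lags. So $f(x+1)-f(x)$ takes all values equally often, and $Q\mid P$. Let $\ell$ be $3$ or $5$, according to the case, and write $P=Lm$ with $L$ a power of $\ell$ and $\ell\nmid m$. Then $L\in\{3,9,5\}$. If $m=1$, the only pair not in our list is $(9,9)$, which Theorem~\ref{thm:square} excludes. We now assume $m>1$ and derive a contradiction.

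\emph{Step 1: $m$ has an odd prime factor.} This step is Turyn's argument \cite{turyn}. Suppose that $m=2^k$, and let $v$ be above $2$. Since $2$ is a primitive root modulo $L$, the field $\QQ(\zeta_P)$ has only one valuation above $2$. Hence $v(F(z,\zeta_\ell))=k/2$ for all $z\in\U_P$. Taking $z=1$ and using (F2), we get $k/2\ge1$. For every $j$, the sum
\[
\sum_{x\bmod L=j}\zeta_\ell^{f(x)}\zeta_m^x=\frac1L\sum_{z\in\U_L}z^{-j}F(z\zeta_m,\zeta_\ell)
\]
then has valuation at least $1$. Its coordinates in the basis $1,\zeta_m,\dots,\zeta_m^{m/2-1}$ are the differences $\pm(\zeta_\ell^{f(x)}-\zeta_\ell^{f(x+P/2)})$. By (F2) they have positive valuation, and by (F1) they vanish. This contradicts zero autocorrelation at lag $P/2$.

\emph{Step 2: local structure above $\ell$.} Fix $v$ above $\ell$. Let $\mathcal O$ be its valuation ring in $\QQ(\zeta_{\ell m})$, with uniformizer $\pi=\zeta_\ell-1$. Put $\Lambda=\mathcal O[t]/(t^L-1)$ and $s=t-1$. Then $\Lambda/\pi\Lambda=(\mathcal O/\pi)[s]/(s^L)$, and an element of $\Lambda$ is a unit exactly when its value at $t=1$ is a unit. Also $s^L\in\ell\Lambda\subseteq\pi^2\Lambda$. Define
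\[
\Lambda'=\begin{cases}\Lambda,&L=3,\\ \Lambda+\pi^{-1}s^{(L+1)/2}\Lambda,&L\in\{5,9\}.\end{cases}
\]
This is a ring because $s^{L+1}\in\pi^2\Lambda$. By (F1), $V(z)\equiv V(1)$ for all $V\in\Lambda'$ and $z\in\U_L$.

For squarefree $d\mid m$, let $X_d(t)=F(\omega_dt,\zeta_\ell)\in\Lambda$, with $\omega_d$ as in \eqref{eq:omega}. Its coefficients are $\sum_{x\bmod L=j}\omega_d^x\zeta_\ell^{f(x)}$. Modulo $\pi$, these coefficients and their conjugates equal $m$ if $d=1$, and equal $0$ if $d>1$. We claim that
\begin{equation}\label{eq:unit}
X_d/X_d(1)\text{ is a unit of }\Lambda'\quad\text{for }d>1.
\end{equation}
Write $X_d=\pi a$ and $\bar X_d(t^{L-1})=\pi b$ with $a,b\in\Lambda$. By \eqref{eq:flat}, $ab=P/\pi^2$. The claim is clear if $a$ or $b$ is a scalar multiple of a unit of $\Lambda$. This covers $L=3$, where $P/\pi^2$ is a unit.

In the remaining case, $P/\pi^2$ is $\pi^2$ times a unit, and neither $a(1)$ nor $b(1)$ is a unit. Each is therefore $\pi$ times a unit. Moreover $a\notin\pi\Lambda$, since otherwise $a/\pi$ would be a unit, and similarly $b\notin\pi\Lambda$. Hence
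\[
a=s^ia_0+\pi a_1,\qquad b=s^jb_0+\pi b_1,
\]
with $1\le i,j<L$ and units $a_0,a_1,b_0,b_1$ of $\Lambda$. Reducing $ab$ modulo $\pi$ gives $i+j\ge L$, so $s^{i+j}\in\pi^2\Lambda$. Reducing it modulo $\pi^2$ then gives $s^ia_0b_1+s^jb_0a_1\in\pi\Lambda$, which forces $i=j\ge(L+1)/2$. Thus $a/\pi$ and $b/\pi$ lie in $\Lambda'$ and their product is a unit. This proves \eqref{eq:unit}.

\emph{Step 3: the alternating product.} For $z\in\U_L$, put
\[
\eta(z)=\prod_{d\mid m,\ d\text{ squarefree}}\big(X_d(z)/X_d(1)\big)^{\epsilon(d)} .
\]
Then $|\eta(z)|=1$, and $\eta(z)$ has valuation zero above the primes not dividing $P$. For a prime $p\mid m$ and $p\nmid d$, apply Lemma~\ref{lem:compare} with $n=P$ to $A(t)=F(z\omega_dt,\zeta_\ell)$. Pairing $d$ with $dp$ shows that $\eta(z)\equiv1$ above $p$.

Above $\ell$, \eqref{eq:unit} shows that the factors with $d>1$ are $\equiv1$. The factor $\rho=X_1(z)/X_1(1)$ lies in $\QQ(\zeta_L)$, so (F3) gives $v(\rho)=0$ and $\rho^2\equiv\rho\bar\rho=1$. Hence $\eta(z)^2\equiv1$ above $\ell$.

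By (F4), $\eta(z)$ is a root of unity. By Step 1 and (F1), its order is a power of an odd prime $p\ne\ell$, while the order of its square is a power of $\ell$. So $\eta(z)=1$ for all $z\in\U_L$. An element of $\Lambda[1/\pi]$ is determined by its values on $\U_L$, and therefore \eqref{eq:unit} gives $X_1\in X_1(1)\Lambda'$. By (F3), $X_1(1)$ is divisible by $\pi$ when $L=3$, and by $\pi^2$ when $L\in\{5,9\}$. In each case $X_1\in\pi\Lambda$. This is impossible, because the coefficients of $X_1$ equal $m$ modulo $\pi$.
\end{IEEEproof}

\section{Constructions approaching the bound\\ without difference sets}
By Theorem~\ref{thm:square}, no pattern on a $p\times p$ grid is flat when $2\le K\le\sqrt p$. For a prime $p>6^K$, patterns whose rows are circular shifts of one set $\mathcal S$ are in fact far from flat. Dirichlet's approximation theorem gives $\omega\in\U_p\setminus\{1\}$ with $\operatorname{Re}\omega^y\ge1/2$ for all $y\in\mathcal S$. Averaging $|F(z,\omega)|^2$ over $z$ then yields $\mu\ge1/(2\sqrt p)\ge\frac12\sqrt K\,\muK$.

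\par We avoid this loss by using $K$ parabolas with different leading coefficients. By \eqref{eq:gauss}, the Legendre symbol of a leading coefficient appears as a sign in the PSF. Sampling with weights $0$ and $1$ can thus reproduce the spectrum of an arbitrary sequence of $K$ signs.

\begin{theorem}[Unions of parabolas]\label{thm:constr}
Let $g(z)=\sum_{k=1}^Kg_kz^k$ with $g_k\in\{-1,1\}$, and let $p\ge K^24^{K+1}$ be prime. There is a feasible $p\times p$ pattern such that, for all $a,b\in\Z_p$ with $b\ne0$,
\begin{equation}\label{eq:transfer}
\Big|\,|F(\zeta_p^a,\zeta_p^b)|-\sqrt p\,\big|g\big(\zeta_p^{-a^2/(4b)}\big)\big|\,\Big|\le2K .
\end{equation}
Consequently, for every $\delta>0$ there is $K_0$ with the following property. For all $K\ge K_0$ and all such $p$, some feasible pattern has every PSF magnitude outside the first column between $(1-\delta)\muK$ and $(1+\delta)\muK$.
\end{theorem}
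\begin{IEEEproof}
Weil's bound states that $|\sum_s\chi(R(s))|\le(d-1)\sqrt p$ for a squarefree polynomial $R$ of degree $d\ge1$ over $\Z_p$ \cite[Thm.~5.41]{lidl}. Expanding the product below gives
\[
\sum_{s\in\Z_p}\prod_{k=1}^K\big(1+g_k\chi(s+k)\big)\ge p-K2^K\sqrt p\ge\frac p2 .
\]
The values of $s$ with some $s+k=0$ contribute at most $K2^K<p/2$. Hence there is an $s$ with $\chi(s+k)=g_k$ for all $k$.

In row $x\ne0$, sample the $K$ distinct columns $x^2/(s+k)$, for $1\le k\le K$. In row $0$, sample any $K$ columns. Up to an error of at most $2K$ from row $0$, \eqref{eq:gauss} shows that $F(\zeta_p^a,\zeta_p^b)$ equals
\[
\sum_{k=1}^K\sum_{x\in\Z_p}\zeta_p^{\,ax+bx^2/(s+k)}=\chi(b)\,\tau_p\,z^s\,g(z),
\]
where $z=\zeta_p^{-a^2/(4b)}$. This proves \eqref{eq:transfer}.

By \cite[Thm.~1.1]{ultraflat}, for all large $K$ the signs can be chosen so that $|g(z)|/\sqrt K$ is within $\delta/2$ of $1$ on the whole unit circle. As $K\to\infty$, we have $n/(pK)\to1$ and $2K/\sqrt{pK}\to0$, uniformly in $p\ge K^24^{K+1}$. The second statement follows.
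\end{IEEEproof}

\section{Numerical Examples}
The values in this section follow from exact calculations. We first consider budgets for which $N-1$ divides $K(K-1)$. This holds for $(N,K)=(16,6)$ and $(64,28)$, but Theorem~\ref{thm:square} shows that neither case has a flat pattern. It also holds for $(N,K)=(43,7)$. There is no projective plane of order $6$ \cite{bruck}, and hence no cyclic $(43,7,1)$ difference set. Every feasible pattern in this case has $\mu\ge\sqrt{259}/301$, whereas $\muK=\sqrt{258}/301$.

\par The gap in \eqref{eq:newbound} cannot be enlarged to a constant factor. Let $N+1$ be a prime power and let $\gamma$ generate the multiplicative group of the field of that order. Following Lempel's construction \cite{golomb}, define $f(0)=0$ and $\gamma^{f(x)}=1-\gamma^x$ for $x\ne0$. For $\omega\ne1$, the number $F(z,\omega)-1$ is a Jacobi sum, of modulus at most $\sqrt{N+1}$ \cite[Ch.~5]{lidl}. If $N$ is composite, the smallest coherence for $K=1$ therefore lies between $\sqrt{N+1}/N$ and $(\sqrt{N+1}+1)/N$. For $N=255$, it lies between $16/255$ and $17/255$.

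\par Theorem~\ref{thm:constr} is also useful for a fixed budget. For $K=3$, take $g(z)=z+z^2-z^3$, so that $|g(e^{\mathrm i\theta})|^2=1+4\sin^2\theta$. As $p\to\infty$, the resulting patterns have $\mu/\muK\le\sqrt{5/3}+o(1)\approx1.29$. By Dirichlet's theorem, any design based on circular shifts has a ratio of at least $\sqrt3-o(1)\approx1.73$.

\section{Conclusions}
We proved that on an $N\times N$ grid with at most $\sqrt N$ readouts per channel, the coherence bound is attained only by a single parabola on a grid of odd prime size. In particular, planar functions on cyclic groups have prime order. We obtained further classifications for prime, power-of-two and certain rectangular grids, and showed that unions of parabolas approach the bound where it cannot be attained. Two cases are not settled here. One is that of square grids with $\sqrt N<K<N-\sqrt N$ outside Theorem~\ref{thm:square}(b), where $n$ can have prime factors that the alternating product does not cancel. The other is that of general rectangular grids.

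\end{document}
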